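\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\om}{\Omega}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dive}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A single--variation approach to sparse elliptic optimal control problems with nonconvex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Merino's optimality system for elliptic control problems with a Huber--regularized $L^q$ cost, $0<q<1$. The multipliers are written down in advance, and the cost is differentiated along one direction. This settles the unconstrained and the box--constrained case together, without a difference--of--convex splitting, subdifferential calculus or a maximum principle. We also shorten the proof that the regularization is consistent, under the original hypothesis on the admissible controls. A counterexample shows that this hypothesis cannot be dropped: the unregularized problem need not have a solution on the whole of $L^2$.
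\end{abstract}

\section{Introduction}

An $L^1$ term in the cost of an elliptic control problem produces optimal controls with small support, as shown by Stadler \cite{stadler}. Ito and Kunisch \cite{ik} studied the nonconvex alternative $\int_\om|u|^q$ with $q<1$. Merino \cite{merino} regularized this term by a function of Huber type and wrote the resulting cost as a difference of convex (DC) functions. That analysis leads to an optimality system, \cite[Theorem 3]{merino}, and to its extension to box constraints, \cite[Theorem 6]{merino}. We take this system, on which the numerical method of that paper rests, as its main theorem. A second result, \cite[Theorem 5]{merino}, is the consistency of the regularization.

The DC proof first shows that the subtracted functional is convex and G\^ateaux differentiable. It then uses the inclusion $\partial H(\bar u)\subset\partial G(\bar u)$ at a minimizer of $G-H$, the sum rule for subdifferentials, and descriptions of the subdifferential of the $L^1$--norm and of the normal cone to a box. The same route is followed in \cite[Section 2.1]{mn} and, for a finite--dimensional imaging problem, in \cite{mrv}. Another route starts from Pontryagin's principle, obtained by needle variations and Lebesgue differentiation \cite{ik,nw}, and then analyzes a nonsmooth scalar problem; see \cite[Theorem 2]{mn}.

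Our proof needs only the derivative of the scalar penalty and dominated convergence. We define the multiplier by a formula, call $r$ the residual of the gradient equation, and truncate $-r$ to a feasible direction $v$. The derivative of the cost along $v$ is at most $-\norm{v}^2$. At a minimizer this forces $v=0$, which is the whole optimality system.

The ingredients have precedents. The projection formula for the multiplier is familiar from $L^1$ control \cite{chw}, and it appears in \cite[Corollary 1]{merino} after the optimality system. Here it serves as a definition, on the zero set of the control only. The residual $r$ is the analogue of the pseudo--gradient of orthant--wise methods \cite{ag,dlm}, and $v$ is a projected gradient step. What we add is the observation that this one step replaces the DC analysis.

For consistency we use the direct method, as \cite{merino} does, but without its continuity lemma for the penalty or its limiting optimality system. Two further statements, \cite[Theorems 1 and 4]{merino}, are false when the controls range over all of $L^2(\om)$. We give a counterexample, and prove the first of them on the admissible set for which it is argued in \cite{merino}. The counterexample adapts the convexification idea that Wachsmuth \cite[Section 4.5]{wachsmuth} used for an $L^0$ cost with Neumann boundary conditions.

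The problem is stated below and its regularization in Section \ref{s:reg}. Section \ref{s:main} treats existence, the optimality system and consistency. The main proof is in Section \ref{s:fonc} and depends only on Lemma \ref{l:psi}(a). Section \ref{s:example} contains the counterexample.

\subsection{Setting of the problem}

Let $\om\subset\reals^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\om)$. Consider
\[
Ay=-\sum_{i,j=1}^n\partial_i(a_{ij}\partial_jy)+c_0y,
\]
where $(a_{ij})$ is symmetric, uniformly elliptic and Lipschitz continuous, and $c_0\in L^\infty(\om)$. As in \cite{merino}, we take the equation $Ay=z$ to have a unique weak solution $y=Sz\in H_0^1(\om)$ for each $z\in L^2(\om)$; the condition $c_0\ge0$ suffices. As an operator on $L^2(\om)$, $S$ is compact and injective, and $S^*$ is the solution operator of $A^*$.

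Fix $f,y_d\in L^2(\om)$, $\alpha,\beta>0$ and $p>1$, and put $q=1/p$. For a set of controls $U\subset L^2(\om)$, the reduced problem is
\begin{equation}\tag{$P$}\label{P}
\min_{u\in U}\ J(u):=F(u)+\beta\int_\om|u|^q\,dx,
\qquad F(u):=\frac12\norm{S(u+f)-y_d}^2+\frac\alpha2\norm{u}^2 .
\end{equation}

\section{The regularized problem}\label{s:reg}

For $\gamma>0$ let $\delta_\gamma=q^q\gamma^{1-q}$ and
\[
\psi_\gamma(s)=
\begin{cases}
\delta_\gamma s, & 0\le s\le 1/\gamma,\\[1mm]
\bigl(s-\frac{1-q}{\gamma}\bigr)^q, & s>1/\gamma .
\end{cases}
\]
Then $\psi_\gamma(|t|)$ is the function $h_{p,\gamma}(t)^{1/p}$ of \cite{merino}, and the regularized problem is
\begin{equation}\tag{$P_\gamma$}\label{Pg}
\min_{u\in U}\ J_\gamma(u):=F(u)+\beta\int_\om\psi_\gamma(|u|)\,dx .
\end{equation}
The following elementary facts are known. See \cite[Lemmas 2 and 8]{mrv}, where (b) is given with its sharp constant.

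\begin{lemma}\label{l:psi}
\textup{(a)} $\psi_\gamma\in C^1([0,\infty))$ and $0<\psi_\gamma'\le\psi_\gamma'(0)=\delta_\gamma$.

\textup{(b)} $0\le s^q-\psi_\gamma(s)\le\gamma^{-q}$ for all $s\ge0$.
\end{lemma}

\begin{proof}
(a) At $s=1/\gamma$ both branches have value $(q/\gamma)^q$ and slope $\delta_\gamma$. The slope of the second branch is positive and decreasing.

(b) For $s\le1/\gamma$ we have $0\le\psi_\gamma(s)=q^q(\gamma s)^{1-q}s^q\le s^q\le\gamma^{-q}$. For $s>1/\gamma$, use that $s\mapsto s^q$ is increasing and subadditive.
\end{proof}

\section{Existence and optimality conditions}\label{s:main}

The existence and consistency results \cite[Theorems 2 and 5]{merino} concern the admissible set
\[
K=\{u\in L^2(\om):\ u-\varepsilon\Delta u\in L^2(\om),\ \norm{u-\varepsilon\Delta u}\le M\},
\]
with fixed $\varepsilon,M>0$. No boundary condition is stated there, although the proofs work in $H_0^1(\om)$. We cover both $K$ and $K\cap H_0^1(\om)$.

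Both sets contain $0$ and are weakly sequentially closed in $L^2(\om)$. Indeed, $K$ is defined by the inequalities $|(u,\eta-\varepsilon\Delta\eta)|\le M\norm{\eta}$ for $\eta\in C_c^\infty(\om)$. The set $K\cap H_0^1(\om)$ is in addition bounded in $H_0^1(\om)$, because $\norm{u}^2+\varepsilon\norm{\nabla u}^2\le M\norm{u}$ on it.

\begin{theorem}\label{t:exist}
Let $U\subset L^2(\om)$ be nonempty and weakly sequentially closed, and let $I$ be $J$ or $J_\gamma$. Every sequence $(u_k)\subset U\cap K$ with $I(u_k)\to\inf_UI$ has a subsequence converging strongly in $L^2(\om)$ to some $u\in K$ that minimizes $I$ over $U$. In particular, \eqref{P} and \eqref{Pg} have solutions for $U=K$ and for $U=K\cap H_0^1(\om)$.
\end{theorem}

\begin{proof}
The functional $R:=I-\frac\alpha2\norm{\cdot}^2$ is nonnegative, so $(u_k)$ is bounded in $L^2(\om)$. By the definition of $K$, so is $(\Delta u_k)$. For each $\eta\in C_c^\infty(\om)$ the sequence
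\[
\Delta(\eta u_k)=\eta\Delta u_k+2\dive(u_k\nabla\eta)-u_k\Delta\eta
\]
is then bounded in $H^{-1}(\reals^n)$, and the Fourier transform shows that $(\eta u_k)$ is bounded in $H^1(\reals^n)$. By Rellich's theorem and a diagonal argument, a subsequence converges almost everywhere and weakly in $L^2(\om)$ to some $u\in U\cap K$.

Along this subsequence $R(u)\le\liminf R(u_k)$, by Fatou's lemma and weak lower semicontinuity of the norm. Hence
\[
\frac\alpha2\norm{u}^2\le\limsup\frac\alpha2\norm{u_k}^2
\le\inf_UI-R(u)\le I(u)-R(u)=\frac\alpha2\norm{u}^2 .
\]
Equality holds throughout. Thus $I(u)=\inf_UI$, and $\limsup\norm{u_k-u}^2=\limsup\norm{u_k}^2-\norm{u}^2=0$.
\end{proof}

\subsection{First--order necessary conditions, with or without box constraints}\label{s:fonc}

Let $u_a\le u_b$ be measurable functions with values in $[-\infty,\infty]$, and put
\[
U_{\rm box}=\{u\in L^2(\om):\ u_a\le u\le u_b\text{ a.e.}\}.
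\]
For $u_a=-\infty$ and $u_b=\infty$ the next theorem gives \cite[Theorem 3]{merino}. For bounded $u_a<0<u_b$ it gives \cite[Theorem 6]{merino}. We write $\mathcal P_{[a,b]}(t)=\max\{a,\min\{b,t\}\}$.

\begin{theorem}\label{t:fonc}
Let $\bar u$ be a local solution of \eqref{Pg} with $U=U_{\rm box}$. Let $\bar y,\bar\phi\in H_0^1(\om)$ solve
\[
A\bar y=\bar u+f,\qquad A^*\bar\phi=\bar y-y_d,
\]
and let $\bar w=\bigl(\delta_\gamma-\psi_\gamma'(|\bar u|)\bigr)\sign\bar u$. Then there are $\zeta\in L^\infty(\om)$ and $\lambda_a,\lambda_b\in L^2(\om)$ such that, almost everywhere,
\begin{subequations}\label{eq:kkt}
\begin{align}
&\bar\phi+\alpha\bar u+\beta(\delta_\gamma\zeta-\bar w)+\lambda_b-\lambda_a=0,\label{eq:grad}\\
&|\zeta|\le1,\qquad \zeta=\sign\bar u\ \text{ where }\bar u\ne0,\label{eq:zeta}\\
&\lambda_a,\lambda_b\ge0,\qquad
\lambda_a=0\ \text{ where }\bar u>u_a,\qquad
\lambda_b=0\ \text{ where }\bar u<u_b.\label{eq:compl}
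\end{align}
\end{subequations}
In particular, $\lambda_a=\lambda_b=0$ in the unconstrained case, and in every case
\begin{equation}\label{eq:vi}
\bigl(\bar\phi+\alpha\bar u+\beta(\delta_\gamma\zeta-\bar w),\,u-\bar u\bigr)\ge0
\qquad\text{for all }u\in U_{\rm box}.
\end{equation}
\end{theorem}

\begin{proof}
Set $\zeta=\sign\bar u$ where $\bar u\ne0$, and $\zeta=\mathcal P_{[-1,1]}\bigl(-\bar\phi/(\beta\delta_\gamma)\bigr)$ where $\bar u=0$. Then \eqref{eq:zeta} holds. Define
\[
r=\bar\phi+\alpha\bar u+\beta(\delta_\gamma\zeta-\bar w)\in L^2(\om),
\qquad v=\mathcal P_{[u_a,u_b]}(\bar u-r)-\bar u .
\]
Since $\bar u$ is feasible, $v$ lies pointwise between $0$ and $-r$. Hence $v\in L^2(\om)$ and $rv\le-v^2$. Also $\bar u+tv\in U_{\rm box}$ for $0\le t\le1$.

We claim that, almost everywhere,
\begin{equation}\label{eq:pointwise}
\lim_{t\downarrow0}\frac{\psi_\gamma(|\bar u+tv|)-\psi_\gamma(|\bar u|)}{t}
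=(\delta_\gamma\zeta-\bar w)\,v .
\end{equation}
Where $\bar u\ne0$, this is the chain rule. Where $\bar u=0$, the limit is $\delta_\gamma|v|$ and $\bar w=0$, so we must check that $|v|=\zeta v$. If $v>0$ at such a point, then $r<0$, that is, $\zeta<-\bar\phi/(\beta\delta_\gamma)$. By the definition of $\zeta$ this forces $\zeta=1$. Likewise $v<0$ forces $\zeta=-1$, and the claim follows.

By Lemma \ref{l:psi}(a), the quotients in \eqref{eq:pointwise} are dominated by $\delta_\gamma|v|\in L^1(\om)$. The quadratic functional $F$ has gradient $\bar\phi+\alpha\bar u$ at $\bar u$. Local optimality and dominated convergence therefore give
\[
0\le\lim_{t\downarrow0}\frac{J_\gamma(\bar u+tv)-J_\gamma(\bar u)}{t}=(r,v)\le-\norm{v}^2 .
\]
So $v=0$, which means that $\bar u=u_a$ where $r>0$ and $\bar u=u_b$ where $r<0$. This yields \eqref{eq:vi}, and also \eqref{eq:grad} and \eqref{eq:compl} with $\lambda_a=\max\{r,0\}$ and $\lambda_b=\max\{-r,0\}$.
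\end{proof}

\begin{remark}
Neither the convexity of $F$ nor the concavity of $\psi_\gamma$ plays a role. The same proof applies to any G\^ateaux differentiable $F$ and any Lipschitz penalty $\psi\in C^1([0,\infty))$ with $\psi'(0)>0$. One replaces $\bar\phi+\alpha\bar u$ by $\nabla F(\bar u)$ and $\delta_\gamma$ by $\psi'(0)$.
\end{remark}

\subsection{Consistency of the regularization}

The next theorem contains \cite[Theorem 5]{merino}. For $U=K$ or $U=K\cap H_0^1(\om)$, the solutions $\bar u_k$ exist by Theorem \ref{t:exist} and automatically lie in $K$. The choice $U=L^2(\om)$ covers unconstrained solutions that happen to lie in $K$.

\begin{theorem}\label{t:cons}
Let $U\subset L^2(\om)$ be weakly sequentially closed, let $\gamma_k\to\infty$, and let $\bar u_k\in K$ minimize $J_{\gamma_k}$ over $U$. Then a subsequence of $(\bar u_k)$ converges strongly in $L^2(\om)$ to a solution $u^*\in K$ of \eqref{P}, and
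\[
0\le J(u^*)-J_{\gamma_k}(\bar u_k)\le\beta|\om|\gamma_k^{-q}\qquad\text{for all }k .
\]
In particular, $J_{\gamma_k}(\bar u_k)\to J(u^*)=\inf_UJ$.
\end{theorem}

\begin{proof}
The optimality of $\bar u_k$ and Lemma \ref{l:psi}(b) give
\begin{equation}\label{eq:sandwich}
J_{\gamma_k}(\bar u_k)\le\inf_UJ\le J(\bar u_k)\le J_{\gamma_k}(\bar u_k)+\beta|\om|\gamma_k^{-q}.
\end{equation}
Thus $J(\bar u_k)\to\inf_UJ$, and Theorem \ref{t:exist} provides $u^*$. The estimate is contained in \eqref{eq:sandwich}.
\end{proof}

\section{An example without solutions}\label{s:example}

In this section $U=L^2(\om)$. Theorem 1 of \cite{merino} asserts that \eqref{P} is then solvable. Theorem 4 of \cite{merino} asserts that some sequence of solutions of \eqref{Pg}, with $\gamma\to\infty$, has a weak limit $u^*$ satisfying
\begin{equation}\label{eq:gap}
|u^*|\ge\rho\quad\text{a.e. on }\{u^*\ne0\},\qquad\text{for some }\rho>0 .
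\end{equation}
A single choice of the desired state refutes both assertions.

\begin{proposition}\label{p:example}
For all $\om,A,f,\alpha,\beta,p$ as above, there is $y_d\in L^2(\om)$ such that $J$ has no minimizer in $L^2(\om)$, and no sequence of minimizers of $J_{\gamma_k}$ over $L^2(\om)$ with $\gamma_k\to\infty$ has a weak limit satisfying \eqref{eq:gap}.
\end{proposition}

\begin{proof}
Let $g(t)=\frac\alpha2t^2+\beta|t|^q$. On $(0,\infty)$ the quotient $g(t)/t$ attains its minimum $\mu>0$ only at $\tau=(2\beta(1-q)/\alpha)^{1/(2-q)}$. Hence
\begin{equation}\label{eq:g}
g(t)\ge\mu|t|,\qquad\text{with equality exactly when }|t|\in\{0,\tau\}.
\end{equation}
Choose a ball $B$ with center $x_0$, radius $d$ and $\bar B\subset\om$. Choose $\eta\in C_c^\infty(\om)$ with $0\le\eta\le\mu$ and $\eta=\mu$ on $B$. Put
\[
u^\dagger(x)=\frac{\tau|x-x_0|}{d}\,\chi_B(x),\qquad y_d=S(u^\dagger+f)+A\eta .
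\]
Since the $a_{ij}$ are Lipschitz, $y_d\in L^2(\om)$. By the symmetry of $A$ we have $(Sz,A\eta)=(z,\eta)$ for all $z\in L^2(\om)$. Expanding the square in $F$ therefore gives
\begin{equation}\label{eq:square}
J(u)=c+\frac12\norm{S(u-u^\dagger)}^2+\int_\om\bigl(g(u)-\eta u\bigr)\,dx,
\qquad c=\frac12\norm{A\eta}^2+(u^\dagger,\eta).
\end{equation}
The integrand is nonnegative by \eqref{eq:g}, so $J\ge c$.

Partition $B$ into finitely many measurable cells $Q$ of diameter at most $1/k$. In each cell choose a subset of measure $\tau^{-1}\int_Qu^\dagger\,dx$, and let $z_k$ equal $\tau$ on these subsets and $0$ elsewhere. The functions $z_k-u^\dagger$ are uniformly bounded and have integral zero on every cell. Testing with uniformly continuous functions shows that $z_k\rightharpoonup u^\dagger$ in $L^2(\om)$. The integral in \eqref{eq:square} vanishes at $z_k$ and $S$ is compact, so $J(z_k)\to c$. Thus $\inf J=c$.

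Any minimizing sequence $(u_k)$ for $J$ is bounded and, by \eqref{eq:square}, satisfies $S(u_k-u^\dagger)\to0$. Since $S$ is injective, $u_k\rightharpoonup u^\dagger$. In particular, a minimizer would equal $u^\dagger$. But $0<u^\dagger<\tau$ a.e.\ in $B$, so $J(u^\dagger)>c$ by \eqref{eq:g}. Hence there is no minimizer.

Finally, \eqref{eq:sandwich} does not use the condition $\bar u_k\in K$. It shows that minimizers of $J_{\gamma_k}$ over $L^2(\om)$, if they exist, form a minimizing sequence for $J$. Their weak limit is therefore $u^\dagger$, which violates \eqref{eq:gap}.
\end{proof}

\begin{remark}
Property \eqref{eq:gap} does hold whenever $u^*$ minimizes $J$ over $L^2(\om)$. This follows from the second--order argument used in finite dimensions by Chen, Xu and Ye \cite{cxy}. Let $L=\alpha+\norm{S}_{L^2\to L^2}^2$, define $\rho$ by $L\rho^{2-q}=\beta q(1-q)$, and put $v=u^*\chi_{\{|u^*|<\rho\}}$. For $|t|<1$, the cost $J(u^*+tv)$ is a quadratic polynomial in $t$ plus $\beta(1+t)^q\int_\om|v|^q\,dx$. Its second derivative at $t=0$ is nonnegative, so
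\[
0\le\norm{Sv}^2+\alpha\norm{v}^2-\beta q(1-q)\int_\om|v|^q\,dx
\le L\int_\om\bigl(|v|^{2-q}-\rho^{2-q}\bigr)|v|^q\,dx .
\]
As $|v|<\rho$, this forces $v=0$.
\end{remark}

\section{Conclusions}

The optimality systems of \cite{merino} follow from one feasible variation, which also gives explicit multipliers and allows one--sided or unbounded constraints. The DC splitting remains the basis of the algorithm proposed there, but the necessary conditions do not require it. Existence and consistency hold on the admissible set of \cite{merino}, with or without a boundary condition on the controls. On the whole of $L^2(\om)$, existence for \eqref{P} fails for a suitable desired state, whatever the other data are.

\end{document}
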